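# Hardness at Every Density in the Cantor Wave Perceptron, for Stable Algorithms and under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap gap threshold of the square wave perceptron tends to zero with the period of its activation. We ask whether a single activation, independent of the dimension and of the constraint density $\alpha$, can make the storage problem hard at every $\alpha>0$.

If the activation takes each of its two values on some interval, up to a null set, a polynomial-time algorithm succeeds at small $\alpha$. We prove that for every other activation, stable algorithms, including rounded polynomials of sublinear degree, fail at every $\alpha>0$. For sufficiently rough activations all polynomial-time algorithms fail as well, assuming the hardness of Learning With Errors (LWE).

We then construct *Cantor waves*, indexed by an exponent $\theta>0$. They have storage capacity exactly one and defeat stable algorithms at every density. For $\theta<1$ they are hard at every density under LWE. Their overlap gap threshold, defined through equidistant tuples of solutions, vanishes if and only if $\theta<2$. For $\theta\ge2$ there is thus a phase that is hard for stable algorithms and has no such gap, for tuples of any size.

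## 1 Introduction

A binary perceptron is specified by a Borel activation $\varphi:\mathbb R\to\{\pm1\}$. Let $X$ be a matrix of $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $x^\mu\in\mathbb R^N$, with labels $y^\mu\in\{\pm1\}$. A *solution* is a vector $w\in\{\pm1\}^N$ whose *fields* $h_\mu(w)=x^\mu\cdot w/\sqrt N$ satisfy
$$\varphi(h_\mu(w))=y^\mu\qquad\text{for all }\mu\le P.$$
We let $N\to\infty$ with $\alpha$ and $\varphi$ fixed, and consider two models for the labels:

- in the *storage* problem they are independent uniform signs;
- in the *teacher-student* problem $y^\mu=\varphi(h_\mu(w^*))$ for a uniform $w^*\in\{\pm1\}^N$.

The classical perceptrons can be solved efficiently at small density [4, 5, 6]. Evidence for hardness at larger density comes mainly from the overlap gap property (OGP), which obstructs stable algorithms [7]. Huang, Sellke and Sun [8] use a branching version of it to characterize what Lipschitz algorithms achieve, in terms of a stochastic control problem. Against general algorithms, Vafa and Vaikuntanathan [9] reduce worst-case lattice problems to the symmetric perceptron. Their reduction needs a vanishing margin and a vanishing ratio $P/N$, and they leave the proportional regime open.

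Benedetti et al. [1] study the square wave $-\operatorname{sgn}\sin(\pi h/\delta)$. Their moment and replica computations give four limits as $\delta\to0$. The capacity $\alpha_c$ and the teacher threshold $\alpha_T$ tend to $1$, the OGP threshold tends to $0$, and the recovery threshold of message passing diverges. They propose oscillating activations as a source of cryptographic hardness [1, 2]. In later work they prove a lower bound for online collision finding, with an activation chosen according to $\alpha$ [3].

In this paper we determine how far this picture can be pushed with one fixed activation. Our first result says when an easy phase can be absent (Theorem 3). If each of the two level sets of $\varphi$ contains an interval, up to a null set, standard discrepancy methods solve storage at small $\alpha$. This covers every square wave. In all other cases, stable algorithms fail at every $\alpha>0$.

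Our second result concerns all polynomial-time algorithms (Theorem 4). Suppose that, locally, every interval of length $r$ contains one of length at least $cr^{1+\theta}$ on which $\varphi=-1$, where $\theta<1$. Then storage is hard at every $\alpha>0$ under LWE. No periodicity or randomness of $\varphi$ is required. We know of no earlier reduction from worst-case lattice problems to storage with a fixed activation at constant density.

Finally, we construct activations $\varphi_\theta$ with the following properties.

| | $0<\theta<1$ | $1\le\theta<2$ | $\theta\ge2$ |
|---|---|---|---|
| $\alpha_c$, and $\alpha_T$ (teacher unique up to sign) | $1$ | $1$ | $1$ |
| $\alpha_{\rm OGP}$ (equidistant tuples) | $0$ | $0$ | positive |
| Storage by stable algorithms | fails for all $\alpha$ | fails for all $\alpha$ | fails for all $\alpha$ |
| Storage in polynomial time, under LWE | fails for all $\alpha$ | open | open |

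They all meet the criterion of [1] for an infinite message-passing threshold. For $\theta<2$, a single activation therefore attains all four limits of [1]. For $\theta<1$ and under LWE, the entire satisfiable phase is hard.

The last column shows that the OGP threshold of [1] can exceed the threshold of stable algorithms by an infinite factor. It was known that easy problems can have an OGP [10], and that simple forms of OGP can miss the exact algorithmic threshold in spin glasses [11].

Section 2 gives the definitions and the construction. Section 3 treats storage and Section 4 the teacher-student problem. The longer proofs are in the appendices.

## 2 Overlap Gap, Algorithms and Rough Activations

We write $F_y=\varphi^{-1}(y)$, $|E|$ for Lebesgue measure, $H$ for the binary entropy in nats and $Z$ for a standard Gaussian. "With high probability" is abbreviated w.h.p.

Following [1], the *$m$-OGP* holds if there is a window $(q,q+\epsilon)\subset(0,1)$ such that w.h.p. no $m$ solutions have all their pairwise overlaps $w_a\cdot w_b/N$ in the window. We use windows in $(0,1)$ because negative ones are trivially empty for large $m$. The threshold $\alpha_{\rm OGP}$ is the infimum of the densities at which the $m$-OGP holds for some $m$.

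An algorithm $\mathcal A(X,y,\omega)\in\{\pm1\}^N$ with random seed $\omega$ is *stable* if there is $s=s_N\in(0,1]$ with $Ns\to\infty$ such that, in the storage model,
$$\mathbb E\,d_{\rm Ham}\big(\mathcal A(X,y,\omega),\mathcal A(X',y,\omega)\big)=o(N),\qquad X'=e^{-s}X+\sqrt{1-e^{-2s}}\,G. \tag{1}$$
Here $G$ is an independent copy of $X$. The running time is unrestricted.

For example, let $f(X)\in\mathbb R^N$ be a polynomial of degree $1\le D=o(N)$ with $\mathbb E\|f\|^2=O(N)$. Round it by $w_i=\operatorname{sgn}(f_i-U_i)$, with independent $U_i$ uniform in $[-1,1]$. The Hermite expansion gives $\mathbb E\|f(X)-f(X')\|^2\le2Ds\,\mathbb E\|f\|^2$, so (1) holds with $s=(ND)^{-1/2}$.

An algorithm is *efficient* if it is a family of randomized circuits of polynomial size, reading polynomially many digits of $X$. A quantity is *negligible* if it decays faster than every inverse polynomial.

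**Assumption (LWE).** For every $c\ge1$ there are polynomially bounded primes $Q=Q(n)\ge n^c$, and efficiently samplable error distributions on the integers of $[-Q/n^c,Q/n^c]$, with the following property. For polynomially bounded $k$, let $A\in\mathbb Z_Q^{n\times k}$ and $\mathbf s\in\mathbb Z_Q^n$ be uniform, and let $e$ consist of $k$ independent errors. Then polynomial-size circuits distinguish $(A,\mathbf s^\top A+e)$ from uniform only with negligible advantage.

This is the usual non-uniform LWE assumption with polynomial modulus. It follows from the non-uniform worst-case hardness of approximating the length of a shortest lattice vector within polynomial factors [21, 22].

We call $\varphi$ *$\theta$-rough* if for every $R$ there is $c>0$ such that each interval of length $r\le1$ in $[-R,R]$ contains an interval of length $cr^{1+\theta}$ lying in $F_-$.

In the storage problem, put $P'=\lfloor P/3\rfloor$ and call *marked* the first $P'$ rows with label $+1$. Except with exponentially small probability, these rows exist and form a matrix of norm at most $\sqrt{P'}+2\sqrt N$. On that event Markov's inequality gives a constant $R=R(\alpha)\ge1$ such that
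$$\text{for every } w,\text{ at least half of the marked fields lie in }[-R,R]. \tag{2}$$

### 2.1 The Cantor Wave

Fix $\theta>0$ and start from $[0,1]$. At stage $k\ge1$, remove from the middle of each of the $2^{k-1}$ remaining intervals an open *gap* of length $(2^\theta-1)2^{-(1+\theta)k}$. The gaps have total length $1/2$ and leave a Cantor set $\mathcal C_\theta$. Let $\Psi=+1$ on $\mathcal C_\theta+\mathbb Z$ and $\Psi=-1$ elsewhere. The *Cantor wave* is the even activation
$$\varphi_\theta(h)=\Psi\big(M\operatorname{erf}(|h|/\sqrt2)+\xi\big),$$
where the integer $M$ and the shift $\xi$ are fixed in Lemma 1.

Let $a_k$ be the coefficients of $\varphi_\theta$ in the orthonormal Hermite basis. Two standard Gaussians of correlation $\rho$ receive the same label with probability
$$p(\rho)=\tfrac12\big(1+\Gamma(\rho)\big),\qquad \Gamma(\rho)=\sum_k a_k^2\rho^k .$$
Fix $\rho_0\in(0,1)$ such that $H(\frac{1-\rho}2)\le\frac1{2\pi}\arccos\rho$ on $[\rho_0,1]$. This is possible because $\arccos\rho\ge\sqrt{2(1-\rho)}$.

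**Lemma 1.** *For every $\theta>0$ one can choose $M,\xi$ and $\kappa>0$ so that:*

1. *$\varphi_\theta$ is $\theta$-rough;*
2. *$a_0=a_1=a_2=a_3=0$, and $0\le\Gamma(\rho)\le\rho^4/4$ for $|\rho|\le\rho_0$;*
3. *$\log p(\rho)\le-\frac1\pi\arccos|\rho|\le-2H(\frac{1-\rho}2)$ for $|\rho|\ge\rho_0$;*
4. *each interval of length $1/8$ in $[-6,6]$ meets $F_+$ in measure at least $\kappa$, and contains an interval of length $\kappa$ lying in $F_-$.*

*Proof.* For item 1, consider an interval of length $r\le1$ in the domain of $\Psi$. If its middle third misses $\mathcal C_\theta+\mathbb Z$, then $\Psi=-1$ there. Otherwise it contains an interval surviving stage $k$, where $r/6<2^{-k}\le r/3$, and hence a gap of stage $k+1$. The argument of $\Psi$ is a bi-Lipschitz function of $h$ on $[0,R]$ and on $[-R,0]$, so the property passes to $\varphi_\theta$.

Item 4 holds once $M$ is so large that each interval of length $1/16$ in $[0,6]$ is mapped over two periods.

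The variable $\operatorname{erf}(|Z|/\sqrt2)$ is uniform in $[0,1]$, so $a_0=0$. Odd coefficients vanish by symmetry. The coefficient $a_2$ is continuous in $\xi$ and has average zero over $\xi\in[0,1]$. We choose $\xi$ to be one of its zeros.

Each even coefficient has the form $\int_0^1\Psi(Mu+\xi)G_k(u)\,du$ with $G_k$ integrable. Approximating $G_k$ by step functions shows that this tends to zero as $M\to\infty$, uniformly in $\xi$. Since $\sum a_k^2=1$, we get $\Gamma(\rho_0)\le\rho_0^4/4$ for large $M$. Item 2 follows from $\Gamma(\rho)\le(\rho/\rho_0)^4\Gamma(\rho_0)$.

Borell's inequality [23] states that any $\pm1$-valued function of Gaussian mean zero has $p(\rho)\le1-\frac1\pi\arccos\rho$ for $0\le\rho\le1$. As $p$ is even, this gives item 3. ∎

## 3 The Storage Problem

### 3.1 Satisfiability Threshold

A capacity of one was predicted for a reversed wedge activation by the replica method [12]. For Cantor waves it follows from the second moment method, as used for even activations in [13].

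**Theorem 1.** *Let $\mathcal N$ be the number of solutions for $\varphi_\theta$. If $\alpha<1$, then $\mathcal N/2^{N-P}\to1$ in $L^2$. If $\alpha>1$, then $\mathcal N=0$ w.h.p.*

*Proof.* We have $\mathbb E\mathcal N=2^{N-P}$, which settles $\alpha>1$. Let $\alpha<1$, and let $\rho$ be the overlap of two independent uniform vertices. Then
$$\mathbb E\mathcal N^2/(\mathbb E\mathcal N)^2=\mathbb E\,(2p(\rho))^P .$$
Each value of $\rho$ has probability at most $2^{-N}e^{NH}$, where $H=H(\frac{1-\rho}2)$. By Lemma 1, a value with $|\rho|\ge\rho_0$ contributes at most $e^{-(N-P)(\log2-H)}$, which is exponentially small.

For $|\rho|\le\rho_0$ the integrand is at most $e^{N\rho^4/4}$. This variable tends to $1$ in probability and is bounded in $L^{3/2}$, because $\Pr(|\rho|\ge z)\le2e^{-Nz^2/2}$. The ratio of moments therefore tends to $1$. ∎

### 3.2 Overlap Gap

At overlap $1-t$, an additional solution brings entropy of order $t\log(1/t)$. Each of its fields has probability at least of order $t^{\theta/2}$ of falling in a gap. The two effects exchange dominance at $\theta=2$.

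**Theorem 2.**

*(a) Every $\theta$-rough activation with $0<\theta<2$ has $\alpha_{\rm OGP}=0$.*

*(b) For $\varphi_\theta$ with $\theta\ge2$ there is $\alpha_0>0$ with the following property. For every $\alpha<\alpha_0$, every $m$ and every window $(q,q+\epsilon)\subset(0,1)$, w.h.p. there are $m$ solutions with all pairwise overlaps in the window. In particular $\alpha_{\rm OGP}\ge\alpha_0$.*

*Proof of (a).* Fix $\alpha>0$ and consider the window $(1-t,\,1-t+\frac t{2m})$. At most $2^Ne^{mNH(t/2)}$ tuples of $m$ vertices have all their overlaps in it.

The overlap matrix of such a tuple dominates $\frac t2I$. Its fields in one row can therefore be written as $Y_a+\sqrt{t/2}\,Z_a$. Here $Y$ is a centered Gaussian vector with variances at most one, and the $Z_a$ are independent of it and of each other.

If $|Y_a|\le B$, roughness applied to $[Y_a,Y_a+\sqrt t]$ shows that the $a$-th field lies in $F_-$ with conditional probability at least $c_Bt^{\theta/2}$. The probability that half of the $|Y_a|$ exceed $B$ is at most $2/B^2$. So the tuple satisfies a marked row with probability at most
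$$2/B^2+\exp(-c_Bmt^{\theta/2}/2).$$

Choose $B$ so that the first term is at most $\frac12e^{-6/\alpha}$. Take $m=\lceil t^{-b}\rceil$ with $\theta/2<b<1$. For small $t$ the second term obeys the same bound, and $mH(t/2)\le1/4$. The expected number of tuples satisfying all marked rows is then at most $\exp\{N(\log2+\frac14-2+o(1))\}\to0$. ∎

Part (b) is proved in Appendix A. We plant a vertex whose fields avoid the gaps that matter at the given scale, and find solutions around it. Both steps use a weighted second moment in the manner of Achlioptas and Peres [14].

### 3.3 Stable Algorithms

**Theorem 3.** *Let $\varphi:\mathbb R\to\{\pm1\}$ be Borel.*

*(a) Suppose that for each $y\in\{\pm1\}$ there is an interval on which $\varphi=y$ almost everywhere. Then for all small $\alpha>0$ a polynomial-time algorithm solves the storage problem w.h.p.*

*(b) Otherwise, for every $\alpha>0$, every stable algorithm solves the storage problem with probability $o(1)$.*

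Every Cantor wave falls under (b). Part (a) is a routine use of linear programming and discrepancy rounding, as in [6], and is proved in Appendix D. We do not claim that this algorithm is stable.

By Theorem 2(b), part (b) cannot follow from an $m$-OGP of the whole solution space. In Appendix B we instead cover the solutions by finitely many classes, according to a place and a scale at which the histogram of their fields drops sharply. Each class has a forbidden overlap structure at its own scale, and a successful algorithm must hit one class with constant probability.

We exclude that possibility with the sequential selection of solutions of [15, 16] and the positive correlation argument of Huang and Sellke [17]. For Lipschitz algorithms and a closed nowhere dense level set, (b) may also be derivable from the control problem of [8]. Our proof does not use it.

### 3.4 Polynomial-Time Algorithms

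**Theorem 4.** *Assume LWE. Let $\varphi$ be $\theta$-rough with $0<\theta<1$, and let $\alpha>0$. Except with negligible probability, the output of any efficient algorithm for the storage problem violates more than $N^{1-\theta/2}/\log^2N$ constraints.*

The proof, in Appendix C, has two steps. The first shows that no efficient algorithm can substantially bias the fields modulo a period $\ell$ slightly below $N^{-1/2}$. It combines the lossy mode of LWE [18, 19] with the passage from modular to Gaussian matrices used in [9, 20].

The set $F_-$ need not have any period, and the intervals supplied by roughness fill a vanishing fraction of the line at this scale. The second step deals with both difficulties by choosing $\ell$ at random. If $h\in F_+$, the progression $h+\ell\mathbb Z$ has one point known to avoid $F_-$, namely $h$. On average over $\ell$, its other points behave typically. This deficit of one point per row adds up to a bias that the first step forbids.

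Theorem 4 leaves open the Cantor waves with $\theta\ge1$, as well as the square wave at fixed $\delta$.

## 4 The Teacher-Student Problem

Since $\varphi_\theta$ is even, the teacher can be identified only up to sign.

**Theorem 5.** *Consider the teacher-student problem for $\varphi_\theta$.*

*(a) If $\alpha>1$, w.h.p. the only solutions are $\pm w^*$.*

*(b) If $\alpha<1$, every event $E$ determined by $(X,y)$ and an independent seed satisfies*
$$\Pr\nolimits_{\rm teacher}(E)\le(1+o(1))\Pr\nolimits_{\rm storage}(E)^{1/2}.$$
*Hence there are $(1+o(1))2^{N-P}$ solutions w.h.p. Moreover, for $\alpha<1$ the conclusions of Theorems 2, 3(b) and 4 hold for $\varphi_\theta$ in this model, under their respective hypotheses.*

*Proof.* (a) The expected number of other solutions is $\sum_{d=1}^{N-1}\binom Ndp(\rho)^P$, where $\rho=1-2d/N$. For $|\rho|\le\rho_0$, use $H(d/N)\le\log2-\rho^2/2$ and item 2 of Lemma 1. The term is then at most $p(\rho)^{P-N}\le(5/8)^{P-N}$. For $|\rho|\ge\rho_0$, item 3 bounds it by $\exp(-\frac N{2\pi}\arccos|\rho|)\le e^{-\sqrt N/\pi}$. The sum tends to zero.

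(b) Given $X$, a label vector has probability $\mathcal N/2^N$ in the teacher-student model and $2^{-P}$ in the storage model. The likelihood ratio is thus $\mathcal N/2^{N-P}$. Apply Cauchy–Schwarz and Theorem 1. ∎

### 4.1 Recovery by Message Passing

The stability analysis in [1, Section 4.3] gives an infinite recovery threshold for approximate message passing whenever $a_1=a_2=0$. Lemma 1 verifies this condition for every Cantor wave. We prove no lower bound against general algorithms for recovery at $\alpha>1$.

## Appendix A. Equidistant Solutions for $\theta\ge2$

A *weight for $(E,c,t)$* is a function $f\ge0$ that vanishes outside $E$ and satisfies
$$\mathbb E[f(c+\sqrt tZ)Z^j]=\mathbb EZ^j,\qquad j=0,1,2.$$
Its *cost* is $\operatorname{Var}f(c+\sqrt tZ)$.

**Lemma A1.** *(i) There are absolute constants $\eta_0,C>0$ such that, if $\eta=\Pr(c+\sqrt tZ\notin E)\le\eta_0$, there is a weight of cost at most $C\eta$.*

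*(ii) Let $0<t_0\le t\le1$. Suppose that $E$ meets each of $c+[-3,-2]$, $c+[-t_0/4,t_0/4]$ and $c+[2,3]$ in measure at least $\kappa_0$. Then there is a weight of cost at most $C(t_0,\kappa_0)$.*

*Proof.* (i) Rescale to $c=0$ and $t=1$. Take $f=\mathbf 1_E(1+\mathbf 1_{[-1,1]}\Pi)$, where the quadratic polynomial $\Pi$ solves
$$\mathbb E[\Pi(Z)Z^j;\,Z\in E\cap[-1,1]]=\mathbb E[Z^j;\,Z\notin E],\qquad j=0,1,2.$$
For small $\eta$ the matrix of this system is close to a fixed positive definite matrix. The right sides are $O(\sqrt\eta)$ by Cauchy–Schwarz. Thus $\Pi=O(\sqrt\eta)$ on $[-1,1]$, which gives $f\ge0$ and $\mathbb E(f(Z)-1)^2=O(\eta)$.

(ii) Take $c=0$, and let $\nu_-,\nu_0,\nu_+$ be the uniform laws on the three intersections. Mix $\nu_0$ with one of $\nu_\pm$ so that the mean is zero. The outer part contributes at most $t_0/4$ to the first absolute moment, and $z^2\le3|z|$ on its support. The variance is therefore at most $t_0^2/16+3t_0/4<t$.

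The centered mixture of $\nu_-$ and $\nu_+$ has variance at least $4$. Some mixture of these two centered laws thus has variance exactly $t$. Its density is at most $1/\kappa_0$ and is supported in $[-3,3]$. Dividing by the Gaussian density of variance $t$ gives the weight. ∎

**Lemma A2.** *Let $V,V'$ be independent copies of a finitely supported random unit vector, independent of $X$. Suppose that $\rho=V\cdot V'$ satisfies $\Pr(|\rho|\ge z)\le2e^{-Ntz^2/4}$, where $Nt\to\infty$. Let $f_1,\dots,f_P$ be weights for $(\mathbb R,0,1)$ of cost at most $t/(8\alpha)$, and put $W(v)=\prod_\mu f_\mu(x^\mu\cdot v)$. Then, uniformly in the weights and for each fixed $\epsilon>0$,*
$$\mathbb E_VW(V)\to1\ \text{ in }L^2,\qquad \mathbb E_{V,V'}\big[W(V)W(V');\,|\rho|>\epsilon\big]\to0\ \text{ in }L^1 .$$

*Proof.* We have $\mathbb E_XW(v)=1$. The Hermite coefficients of $f_\mu$ of degrees one and two vanish, so
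$$\mathbb E_X\,W(V)W(V')\le\big(1+t|\rho|^3/(8\alpha)\big)^P\le e^{Nt|\rho|^3/8}.$$
By the tail bound, the right side tends to $1$ in probability and is bounded in $L^{3/2}$. Both claims follow from uniform integrability. ∎

**Lemma A3.** *For $\varphi_\theta$ with $\theta\ge2$ there are $K,\kappa_1>0$ with the following property. For every $y$ and $t\in(0,1]$ there is a Borel set $D_y(t)\subset[-3,3]$ such that:*

- *each $c\in D_y(t)$ has a weight for $(F_y,c,t)$ of cost at most $Kt$;*
- *$D_y(t)$ meets each of $[-3,-2]$, $[-\frac1{16},\frac1{16}]$ and $[2,3]$ in measure at least $\kappa_1$;*
- *$D_y(t)=[-3,3]$ if $t>3/4$.*

*Proof.* Put $\eta(c)=\Pr(c+\sqrt tZ\notin F_y)$. We first find $K_1$, independent of $t$, such that $\eta(c)\le K_1t$ on a set of measure at least $\kappa/3$ in each of the three intervals. For $y=-1$, take the middle thirds of the intervals in item 4 of Lemma 1 and use Chebyshev's inequality.

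Let $y=+1$. Within $[-4,4]$, the set $F_-$ is a union of intervals coming from the gaps. Stage $k$ contributes at most $C2^k$ of them. Since $\theta\ge2$, each has length at most $C8^{-k}$.

The stages with $2^k\sqrt t\ge1$ have total length $O(t)$, and for $|c|\le3$ the probability of leaving $[-4,4]$ is at most $t$. These two contributions to $\eta$ have integral $O(t)$ over $[-3,3]$. Each remaining interval $G$ contributes at most $|G|t^{-1/2}e^{-\operatorname{dist}(c,G)^2/2t}$, and is disjoint from $F_+$. Subadditivity and concavity of the fourth root give
$$\int_{F_+\cap[-3,3]}\Big(\frac{\eta(c)}t\Big)^{1/4}dc\le C+C\sum_{2^k\sqrt t<1}2^k\sqrt t\,\big(8^{-k}t^{-3/2}\big)^{1/4}=C+C\sum_{2^k\sqrt t<1}(2^k\sqrt t)^{1/4}.$$
This is bounded uniformly in $t$. Markov's inequality and item 4 of Lemma 1 now supply $K_1$.

For $t\le t_1=\min(\eta_0/K_1,1/2)$, take $D_y(t)=\{c\in[-3,3]:\eta(c)\le K_1t\}$ and apply Lemma A1(i).

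For $t_1<t\le3/4$, take the points $c\in[-3,3]$ with $|F_y\cap(c+[-t_1/4,t_1/4])|\ge\kappa_2$. As $\kappa_2\downarrow0$ these sets eventually contain almost every point of $F_y\cap[-3,3]$, so a small fixed $\kappa_2$ gives the second property. Lemma A1(ii) with $t_0=t_1$ bounds the cost by a constant, which is $O(t)$ in this range.

For $t>3/4$, item 4 of Lemma 1 lets us apply Lemma A1(ii) with $t_0=3/4$ to every $c\in[-3,3]$. ∎

*Proof of Theorem 2(b).* Fix the labels. Choose integers $k\le N/2$ so that $a=1-2k/N$ satisfies $a^2\to q+\epsilon/2$. Put $t=1-a^2$ and $a_*=\max(a,1/2)$.

Lemma A1(ii) with $t_0=1/4$ gives weights $f^y$ for $(D_y(t),0,a_*^2)$. Their cost is at most a constant $K'$ that does not depend on $t$. Set $\alpha_0=1/(8\max(K,K'))$. This depends on neither $m$ nor the window.

Apply Lemma A2, with its parameter $t$ equal to $1$, to a normalized uniform vertex and the functions $z\mapsto f^{y^\mu}(a_*z)$. It shows that reweighting the law of $X$ by $\mathbb E_VW(V)$ changes that law by $o(1)$ in total variation. We may therefore generate $X$ as follows:

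1. Draw a uniform vertex $w_0$.
2. Draw its fields $u_\mu$ independently, with densities $f^{y^\mu}(a_*u)$ relative to the standard Gaussian.
3. Draw the components of the rows orthogonal to $w_0$ as independent standard Gaussians.

Then $c_\mu=au_\mu$ lies in $D_{y^\mu}(t)$. This is immediate if $a\ge1/2$. If $a<1/2$, it holds because $t>3/4$ and $|c_\mu|\le3$.

Condition on $w_0$ and $u$. Obtain $w$ by flipping a uniform set $S$ of $k$ coordinates of $w_0$. The unit vector $V=(w-aw_0)/\sqrt{Nt}$ is orthogonal to $w_0$, and
$$h_\mu(w)=c_\mu+\sqrt t\;x^\mu\cdot V .$$
For two independent choices,
$$w\cdot w'/N=a^2+t\rho,\qquad \rho=\frac{4}{Nt}\Big(|S\cap S'|-\frac{k^2}N\Big).$$
Since $k\le Nt/2$, Hoeffding's inequality for sampling without replacement gives $\Pr(|\rho|\ge z)\le2e^{-Ntz^2/4}$.

Apply Lemma A2 again, now to the weights for $(F_{y^\mu},c_\mu,t)$ composed with $z\mapsto c_\mu+\sqrt tz$. Every $w$ with $W(V)>0$ is a solution. W.h.p. the total weight is $1+o(1)$, and the pairs with $|\rho|>\epsilon/4$ have weight $o(1)$. Hence $m$ independent samples from the weighted law are solutions whose overlaps all lie in the window with probability $1-o(1)$. ∎

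## Appendix B. Failure of Stable Algorithms

We prove Theorem 3(b). Exchanging the labels if necessary, assume that $F_-$ meets every interval in positive measure.

**Lemma B1.** *There is a finite family of Borel sets $T\subset\mathbb R^{P'}$, called profiles, each with a scale $t\in(0,1/4)$. The index set and the scales do not depend on $N$, and for large $N$:*

1. *every $h\in F_+^{P'}$ with at least half of its entries in $[-R,R]$ belongs to some profile;*
2. *$\Pr(u+\sigma\mathbf Z\in T)\le e^{-2NH(2t)}$ for all $u\in\mathbb R^{P'}$ and $\sigma^2\ge t$, where $\mathbf Z$ is a standard Gaussian vector.*

*Proof.* Let $r_0$ be small, depending on $\alpha$ and $R$, and put $r_j=400^{-j}r_0$. Cover $[-R,R]$ by at most $5R/r_0$ cells of length $r_0/2$. Choose a Lebesgue density point $z_i$ of $F_-$ in each cell, and let $I_{ij}$ be the closed interval of length $r_j$ centered at $z_i$.

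Fix $n$ such that $F_-$ fills at least half of every $I_{in}$. Put $J_{ij}=I_{i,j+1}$ for $j<n$, and $J_{in}=I_{in}\cap F_-$. Write $\#E$ for the number of entries of $h$ in $E$. For $0\le j\le n$ define
$$T_{ij}=\big\{h:\ \#I_{ij}\ge r_j^{3/2}P',\ \ \#J_{ij}\le\#I_{ij}/8000\big\},\qquad t=r_j^2\log^2(1/r_j).$$

For item 1, some $i$ has $\#I_{i0}\ge P'r_0/(10R)\ge r_0^{3/2}P'$. Take the first $j$ with $\#J_{ij}\le\#I_{ij}/8000$. It exists because $\#J_{in}=0$. Since $8000=400^{3/2}$, we have $h\in T_{ij}$.

For item 2, drop the indices and put $\Lambda=\log(1/r)$, so that $\sqrt t=r\Lambda$. We may assume $\Lambda\ge6$. Conditioning on the excess noise reduces the claim to $\sigma^2=t$.

Let $p_I,p_J$ be the probabilities that a Gaussian of mean $v$ and variance $t$ falls in $I$ and in $J$. For $g=\mathbf 1_I/4000-\mathbf 1_J$,
$$\mathbb E\,e^{g(v+\sqrt tZ)}\le1+p_I/2000-0.6\,p_J .$$
There are two cases.

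- If $|v-z|\le\Lambda\sqrt t$, the logarithm of the Gaussian density varies over $I$ by at most $1+1/(2\Lambda^2)<\log3$. As $|J|\ge|I|/400$, we get $p_J\ge p_I/1200$, and the expectation is at most $1$.
- Otherwise $p_I\le e^{-(\Lambda-1)^2/2}\le r^2$, and the expectation is at most $1+r^2$.

On $T$ we have $\sum_\mu g(h_\mu)\ge r^{3/2}P'/8000$. Markov's inequality gives
$$\Pr(u+\sqrt t\,\mathbf Z\in T)\le\exp\{-P'(r^{3/2}/8000-r^2)\}.$$
Finally $P'\ge\alpha N/4$ and $H(2t)=O(r^2\Lambda^3)$. Item 2 therefore holds for all $r\le r_0$ once $r_0$ is small. ∎

*Proof of Theorem 3(b).* Say that $w$ *has profile $T$* if its vector of marked fields lies in $T$. Suppose that a stable algorithm succeeds with probability bounded below along a subsequence. By (2) and Lemma B1, along a further subsequence its output has one fixed profile $T$ with probability at least a constant $\pi_0>0$. Let $t$ be the scale of $T$, and fix $m$ with $(m-1)H(2t)\ge1$.

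**A path of outputs.** Put $d=\lceil1/s\rceil$ and $K=2md=o(N)$. Let $X^0,\dots,X^K$ be the stationary Markov chain with transition (1). Let $w^k$ be the output on $X^k$, with the same labels and seed throughout. Call the path *good* if every $w^k$ has profile $T$ for $X^k$, and consecutive outputs differ in at most $tN/25$ coordinates.

Fix the labels and the seed, and restrict the transition kernel to the steps allowed in a good path. This defines a self-adjoint operator $\mathcal K$ on Gaussian $L^2$. As $K$ is even, Jensen's inequality for the spectral measure shows that the path is good with probability
$$\langle1,\mathcal K^K1\rangle\ge\langle1,\mathcal K1\rangle^K .$$
The unrestricted kernel is positive semidefinite and fixes constants. Thus an event of probability $\pi_1$ occurs at both ends of a step with probability at least $\pi_1^2$. Averaging over labels and seed, and using (1), gives $\mathbb E\langle1,\mathcal K1\rangle\ge\pi_0^2-o(1)$. By Jensen's inequality again,
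$$\Pr(\text{good})\ge(\pi_0^2-o(1))^K=e^{-o(N)}. \tag{3}$$

**Two unlikely events.** Call a vertex *near* $w_1,\dots,w_a$ if its squared Euclidean distance from their span is at most $2tN$. Such a vertex differs from the sign vector of its projection in at most $2tN$ places. That sign vector is constant on each of the at most $2^a$ classes of coordinates determined by $w_1,\dots,w_a$. So at most $2^{2^a}e^{NH(2t)}$ vertices are near. Consider the following events.

(A) For some $a<m$ and $k_1<\dots<k_a\le K-d$, a vertex near $w^{k_1},\dots,w^{k_a}$ has profile $T$ for $X^{k_a+d}$.

(B) There are $k_1<\dots<k_m$ and vertices $w_1,\dots,w_m$ such that each $w_a$ has profile $T$ for $X^{k_a}$, and for $a\ge2$ the squared distance of $w_a$ from the span of its predecessors lies in $[tN,2tN]$.

For (A), condition on the chain up to time $k_a$. At time $k_a+d$ the fields of a given vertex are independent Gaussians of common variance at least $1-e^{-2}>t$. There are $N^{O(1)}$ choices of times, so Lemma B1 gives $\Pr(\mathrm A)\le N^{O(1)}e^{-NH(2t)}$.

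For (B), fix the times and the vertices. The component of $w_a$ orthogonal to its predecessors contributes to each field an independent Gaussian of variance at least $t$. This contribution is independent of the projections of all rows, at all times, on the span of the predecessors. Applying Lemma B1 successively for $a=2,\dots,m$ and counting the choices,
$$\Pr(\mathrm B)\le N^{O(1)}\,2^Ne^{-(m-1)NH(2t)}\le N^{O(1)}(2/e)^N .$$

**Conclusion.** Suppose that the path is good and (A) does not occur. Put $k_1=0$. Let $k_{a+1}$ be the first time after $k_a$ at which the output has squared distance at least $tN$ from the span of $w^{k_1},\dots,w^{k_a}$. Since (A) does not occur, $k_{a+1}\le k_a+d$. Each step has Euclidean length at most $0.4\sqrt{tN}$, so that squared distance is at most $1.96\,tN$. Hence (B) occurs.

A good path therefore has exponentially small probability, contradicting (3). ∎

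## Appendix C. Reduction from Learning With Errors

We prove Theorem 4. The labels and the unmarked rows can be sampled by the algorithm itself. In this appendix $X$ therefore consists of the $P'$ marked rows only. We put $L=1/(\sqrt N\log N)$ and write $\langle f\rangle$ for the average of a periodic function over a period.

### C.1 Periodic Statistics of the Fields

**Lemma C1.** *Assume LWE and fix $\varepsilon\in(0,1)$. For each $N$ let $\ell\in[L/2,L]$, and let $g$ be $\ell$-periodic and $N$-Lipschitz, with $|g|\le1$ and $\langle e^g\rangle\le1$. Then the output $w$ of any efficient algorithm satisfies $\sum_\mu g(h_\mu(w))\le N^\varepsilon$, except with negligible probability.*

*Proof.* Use LWE in dimension $n=\lfloor N^{\varepsilon/2}\rfloor$, with $c$ so large that $n^c\ge N^4$. Put $\tau=\ell\sqrt N\le1/\log N$.

Given $B\in\mathbb Z_Q^{P'\times N}$, generate the entries of a real matrix $X(B)$ independently. Set $u_{\mu i}=(B_{\mu i}+U_{\mu i})/Q$, with $U_{\mu i}$ uniform in $[0,1)$. Then draw $x^\mu_i$ from $\tau(u_{\mu i}+\mathbb Z)$ with probability proportional to the standard Gaussian density $\gamma$.

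If $B$ is uniform, each entry has density $\gamma(x)/\big(\tau\sum_k\gamma(x+k\tau)\big)$. By Poisson summation the denominator is $1+O(e^{-2\pi^2/\tau^2})$. So $X(B)$ is within negligible total variation of a Gaussian matrix.

Now take $B=SA+E$, where $S\in\mathbb Z_Q^{P'\times n}$ and $A\in\mathbb Z_Q^{n\times N}$ are uniform and $E$ consists of LWE errors. Replacing one row at a time shows that this $B$ is computationally indistinguishable from uniform. For every vertex $w$, with $z=Aw$,
$$h_\mu(w)/\ell\equiv\sum_iu_{\mu i}w_i\equiv(Sz)_\mu/Q+\zeta_\mu\pmod1,\qquad|\zeta_\mu|\le2N^{-3}.$$
Hence $\sum_\mu g(h_\mu(w))=\sum_\mu g(\ell(Sz)_\mu/Q)+o(1)$.

For fixed $z\ne0$, the entries of $Sz$ are independent and uniform, because $Q$ is prime. The average of $e^{g(\ell j/Q)}$ over $j\in\mathbb Z_Q$ is at most $e^{N/Q}$. The last sum therefore exceeds $N^\varepsilon/2$ with probability at most $2e^{-N^\varepsilon/2}$. There are only $Q^n=e^{o(N^\varepsilon)}$ values of $z$. So, except with negligible probability,
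$$\sum_\mu g(h_\mu(w))\le N^\varepsilon/2+1\qquad\text{for every vertex with }Aw\ne0 . \tag{4}$$

Let $\pi_N$ be the probability that the algorithm, run on $X(SA+E)$, returns $w$ with $Aw=0$. Given a challenge $(A,b)$, sample $S$ and $E$ and run the algorithm. Accept if $Aw=0$ and $b\cdot w$ is within $Q/4$ of a multiple of $Q$. An LWE challenge is accepted with probability $\pi_N$, and a uniform one with probability at most $2\pi_N/3$. Thus $\pi_N$ is negligible.

Consequently, for $B=SA+E$ the output satisfies the bound in (4) except with negligible probability. If the lemma failed, comparing the sum with $3N^\varepsilon/4$ would distinguish this $B$ from a uniform one.

All these tests have polynomial size. The digits of $X(B)$ that the algorithm reads can be sampled with negligible error, after restricting each progression to its polynomially many points in $[-N,N]$. The sum is needed only to additive accuracy $1$. For this it suffices to build into the circuit polynomially many digits of $\ell$ and a polynomial-size table of $g$. ∎

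### C.2 Averaging over the Period

Put $r=L/\log N$. Let $\eta=cr^\theta$, where $c$ is the roughness constant for $[-R-2,R+2]$, and put $\lambda=\eta/\log N$. Let $\ell=L/\omega$, where the random variable $\omega$ has a fixed smooth density $\psi$ supported in $[1,2]$.

**Lemma C2.** *For large $N$ there are functions $g_\ell$ satisfying the hypotheses of Lemma C1 such that, uniformly in $x\in\mathbb R$,*
$$\mathbb E_\ell\,g_\ell(x)\ge\lambda\,\mathbb E[\ell]\,\Big(\mathbf 1_{[-R,R]}(x)-\frac2\eta\mathbf 1_{F_-}(x)-o(1)\Big).$$

*Proof.* For continuous $b$ of compact support define
$$\mathcal T_\ell b(x)=\ell\sum_{k\in\mathbb Z}b(x+k\ell)-\int b .$$
This function is $\ell$-periodic and has average zero. Substituting $v=k\ell$ in each term with $k\ne0$ gives
$$\mathbb E_\ell\,\mathcal T_\ell b(x)=b(x)\,\mathbb E[\ell]-\int b(x+v)J(v/L)\,dv,\qquad J(z)=1-\frac1{|z|}\sum_{k\ge1}\psi\Big(\frac k{|z|}\Big). \tag{5}$$
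We have $J(z)=1$ for $|z|<1/2$. For $z\ne0$, Poisson summation gives $J(z)=-\sum_{j\ne0}\widehat\psi(j|z|)$. Since $\widehat\psi$ is a Schwartz function, $J$ is smooth and $\int|J'|<\infty$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-R,R]$ and is supported in $[-R-1,R+1]$. Each cell $[jr,(j+1)r]$ meeting this support contains an interval of length $\eta r$ lying in $F_-$. On that interval place a symmetric triangular bump whose integral equals that of $\chi$ over the cell. Let $b$ be the sum of the bumps. Then
$$0\le b\le\tfrac2\eta\mathbf 1_{F_-},\qquad \operatorname{Lip}(b)\le\tfrac4{\eta^2r},\qquad\Big|\int_{-\infty}^x(b-\chi)\Big|\le r\quad\text{for all }x.$$

Apply (5) to $b-\chi$. After integration by parts, the integral term is at most $r\int|J'|=o(L)$ in absolute value. Poisson summation also gives $\mathcal T_\ell\chi=O(L^2)$. Hence $f_\ell=\mathcal T_\ell b$ satisfies, uniformly in $x$,
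$$\mathbb E_\ell f_\ell(x)=\big(b(x)-\chi(x)\big)\mathbb E[\ell]+o(L). \tag{6}$$
Since $\langle f_\ell\rangle=0$, unfolding the sum over $k$ gives $\langle f_\ell^2\rangle=\int bf_\ell$. Together with (6), this yields $\mathbb E_\ell\langle f_\ell^2\rangle=O(L/\eta)$.

Define
$$g_\ell=-\lambda f_\ell-\lambda^2\langle f_\ell^2\rangle .$$
We have $\|f_\ell\|_\infty=O(1/\eta)$, so $\lambda f_\ell$ and $g_\ell$ tend to zero uniformly. The Lipschitz constant of $g_\ell$ is $O(1/(\eta r))=N^{(1+\theta)/2+o(1)}\le N$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\langle e^{g_\ell}\rangle\le1$. Finally $\lambda^2L/\eta=o(\lambda L)$, so the claimed bound follows from (6). ∎

*Proof of Theorem 4.* Let $\mathcal E$ be the event that (2) holds and the output $w$ violates at most $N^{1-\theta/2}/\log^2N$ marked constraints. Since $\theta<1$, this number is $o(\eta P')$. On $\mathcal E$, Lemma C2 and $\mathbb E[\ell]\ge L/2$ give
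$$\mathbb E_\ell\sum_\mu g_\ell(h_\mu(w))\ge\lambda LP'/5=N^{(1-\theta)/2-o(1)} .$$
The sum never exceeds $P'$. It is therefore at least $\lambda LP'/10$ with probability at least $\lambda L/10\ge1/N$ over $\ell$.

By Fubini's theorem, for each large $N$ some deterministic $\ell$ satisfies
$$\Pr\Big(\sum_\mu g_\ell(h_\mu(w))>N^{(1-\theta)/4}\Big)\ge\Pr(\mathcal E)/N .$$
Lemma C1 shows that $\Pr(\mathcal E)$ is negligible. As (2) fails with exponentially small probability, the theorem follows. ∎

## Appendix D. The Easy Phase

We prove Theorem 3(a). Suppose that $\varphi=y$ almost everywhere on $[c_y-\Delta,c_y+\Delta]$, for both labels $y$. Almost surely no field of any vertex lies in the exceptional null sets. It suffices to bring each field within $\Delta$ of $c_{y^\mu}$.

For a fixed unit $v\in\mathbb R^P$, we have $\|X^\top v\|_1\ge0.7N$ with probability $1-e^{-\Omega(N)}$. Take a $1/20$-net of the sphere with at most $41^P$ points, and use $\|X\|\le3\sqrt N$. For small $\alpha$ this gives w.h.p. $\|X^\top v\|_1\ge N/2$ for all unit $v$.

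By duality, $X[-1,1]^N$ contains the ball of radius $N/2$. For small $\alpha$ that ball contains $\sqrt N(c_{y^\mu})_\mu$. Linear programming then finds an extreme point of
$$\{w\in[-1,1]^N:\ h_\mu(w)=c_{y^\mu}\text{ for all }\mu\}.$$
This point has at most $P$ fractional coordinates.

We round them using the following theorem of Lovett and Meka [24]. Let $v_1,\dots,v_P\in\mathbb R^n$ and $z_0\in[-1,1]^n$, and suppose $Pe^{-\beta^2/16}\le n/16$. For small $\delta>0$, a randomized algorithm running in time polynomial in $n,P,1/\delta$ finds, with probability at least $0.1$, a point $z\in[-1,1]^n$ such that:

- $|v_\mu\cdot(z-z_0)|\le\beta\|v_\mu\|$ for all $\mu$;
- at least $n/2$ coordinates satisfy $|z_i|\ge1-\delta$.

Take $\delta=1/N$ and $\beta=4\sqrt{\log(16P/n)}$. Apply the theorem repeatedly to the $n$ coordinates not yet within $\delta$ of $\pm1$, trying each round up to $N$ times.

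A chi-square tail bound and a union bound show that w.h.p. every restriction of a row to any $n$ coordinates has squared norm $O(n\log(eN/n))$. A round therefore changes each field by $O(\sqrt{n/N}\log(eN/n))$. The number $n$ starts at most at $P$ and at least halves in each round, so the total change is $O(\sqrt\alpha\log(e/\alpha))$.

Taking signs at the end, and working to polynomial precision, adds $o(1)$. For small $\alpha$ the total is below $\Delta$. ∎
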